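\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{The Minimax Transmit Energy of Convex Over-the-Air Vertical Federated Edge Learning: A Phase Transition in Head Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In over-the-air vertical federated edge learning (VFEEL), the noisy sum of $K$ device embeddings is fed to a nonlinear head at an edge server. Channel noise therefore biases the gradient, whatever the batch size. This paper determines the transmit energy needed to train in spite of this bias. We consider convex heads whose gradient is bounded and has H\"older order $\alpha\in(0,2]$, affine $q$-dimensional embeddings of norm at most $a\in[1/K,1]$, a Gaussian multiple-access uplink with noise variance $\sigma^2$, and a free downlink. In the worst case over normalized tasks of any model dimension, the least per-device budget of expected energy that attains a small excess risk $\varepsilon$ is of order $\sigma^2qa^2\Lambda/\varepsilon^2$, with constants depending only on $\alpha$. With $\tau=\max\{a,\varepsilon^{1/(1+\alpha)}\}$, the penalty $\Lambda$ equals $\tau^{-2(1-\alpha)}$ for $\alpha<1$, $\ln^2(e/\tau)$ for $\alpha=1$, and $1$ for $\alpha>1$. The customary bounded-Hessian assumption, $\alpha=1$, is thus exactly critical. The converse covers all interactive codes, with unlimited samples, bandwidth, and computation. Randomized multilevel power control with modulo refinement attains the bound. It also gives exactly unbiased gradients for smooth nonconvex models, for which we prove convergence but no matching converse.
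\end{abstract}

\section{Introduction}

Edge perception networks observe one target from many viewpoints, so each device holds different features of the same samples. Vertical federated edge learning (VFEEL) trains on such data without collecting it. Each device maps its view to an embedding, and a head at the edge server turns the sum of the embeddings into a loss. Since the wireless channel adds simultaneous transmissions, this sum can be obtained by over-the-air computation (AirComp) \cite{Cao}.

In horizontal learning, AirComp noise is added to a gradient and averages out. In VFEEL it is added before a nonlinearity, and part of its effect survives averaging. This raises three questions. How much energy does a prescribed accuracy require? Is uncoded AirComp with deterministic power control the right design? Do additional devices make training more expensive? Answering them calls for a bound on all protocols together with a scheme that meets it.

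\subsection{Related Work}

Cao et al.\ \cite{Cao} formulated VFEEL with integrated sensing, communication, and computation. Under a bounded-Hessian assumption they derived a convergence bound, optimized batch sizes and powers against it, and observed that it deteriorates with the number of devices. Their gradient estimate is unbiased once higher-order Taylor terms are discarded. Ma et al.\ \cite{Ma} retained the nonlinear mean shift as a constant error floor. For digital links, compressed embeddings were analyzed in \cite{Castiglia}, and \cite{Mask} noted that unbiased compression of features gives biased gradients. These works analyze particular algorithms.

Fundamental limits over the Gaussian channel have been studied for computing sums \cite{Nazer}, for sample-partitioned estimation \cite{Lee}, and for transmitting gradients \cite{Jha}. For feature-partitioned data, there are bit-complexity bounds for correlation and covariance estimation \cite{Hadar,Rahmani} and privacy bounds for linear regression \cite{Auddy}. Expectations under a product of two locally known distributions were studied in \cite{Gopalan}. To our knowledge, the energy needed to train through a nonlinear head has not been characterized.

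Our scheme builds on multilevel Monte Carlo \cite{Giles} and its randomized and antithetic forms \cite{Rhee,Szpruch}. These have been used before against biased oracles \cite{Hu} and gradient compression \cite{MLcomp}. We combine them with modulo modulation in the spirit of \cite{Nazer,Kochman}. Our converse uses a weighted form of the symmetric strong data-processing inequality of \cite{Liu,Hadar}, direct-sum arguments \cite{BarYossef,Rao}, and the product structure of transcripts exploited in distributed estimation \cite{Braverman,Barnes}. Its main new ingredient is an inequality showing that the costs of different resolutions add up.

\subsection{Contribution}

We settle the three questions, up to constants, for convex heads and affine embeddings over a static Gaussian uplink with a free downlink.

\begin{itemize}
\item {\bf Minimax Energy Law}: Theorem~\ref{thm:main} gives the optimal per-device energy as a function of accuracy, embedding dimension, embedding amplitude, and head smoothness, with no logarithmic gap. For amplitude $K^{-1/2}$ and high accuracy, the total budget grows as $K^{1-\alpha}$ for $\alpha<1$, grows as $\ln^2K$ for $\alpha=1$, and does not grow for $\alpha>1$.

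\item {\bf Multilevel Power Control}: Most samples are aggregated coarsely, and a few randomly chosen ones are aggregated finely. This removes the bias exactly, with bounded variance and $O(q)$ expected channel uses per sample. The estimator does not require convexity.

\item {\bf Converse for All Codes}: For $\alpha\neq1$, a cut-set argument at one resolution suffices. For $\alpha=1$ that argument misses a squared logarithm. We recover it with a head that has structure at logarithmically many resolutions, and show that no interactive code can serve them with the same energy.
\end{itemize}

\section{System Model}

Norms are Euclidean for vectors and operator norms for matrices. Information is measured in nats. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants that depend only on the smoothness order $\alpha$.

\subsection{Vertical Federated Edge Learning Task}

There are $K$ devices and a server, which has index $0$. Samples $\xi=(\xi_0,\dots,\xi_K)$ are drawn independently from an unknown distribution $P$, and party $k$ sees $\xi_k$. The views may be arbitrarily dependent. We take $P$ to be the law of the sensed data, so sensing noise is part of $P$, and we do not count sensing or computation energy.

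Party $k$ owns a parameter $\theta_k$ in a closed convex set $\Theta_k\ni0$ of any finite dimension. Device $k$ has $\xi_k=(A_k,b_k)$ and the embedding $\psi_k=A_k\theta_k+b_k\in\R^q$. The server has $\xi_0=(A_0,y)$, where $y$ is a label. The objective, assumed finite, is
\begin{align}
F(\theta)=\E f\Big(A_0\theta_0+\sum_{k=1}^K\psi_k;\,y\Big).
\end{align}
We call $f$ the \emph{head} and $(f,\Theta)$ the \emph{task}, where $\Theta=\prod_k\Theta_k$. The benchmark is $F^\star=\inf\{F(\theta):\theta\in\Theta,\ \|\theta\|\le1\}$.

\subsection{Aggregation over the Gaussian Channel}

In channel use $n$ the server receives
\begin{align}
Y_n=\sum_{k=1}^KX_{k,n}+Z_n,
\end{align}
where the $Z_n\sim\mathcal N(0,\sigma^2)$ are independent. Static known channel gains are absorbed into the inputs, so energy is measured at the receiver. The downlink is noiseless and unlimited.

A \emph{protocol} lets $X_{k,n}$ be any function of the samples of device $k$, of private and public random seeds, and of earlier downlink messages. It may depend on the task but not on $P$. It may use any number of samples and channel uses, provided it terminates almost surely. At the end, party $k$ outputs $\hat\theta_k\in\Theta_k$.

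\subsection{Energy Constraints}

The energy of device $k$ is $\En_k=\E\sum_nX_{k,n}^2$. As in \cite{Cao}, each device has its own budget. A protocol is \emph{$\varepsilon$-accurate with budget $\En$} if
\begin{align}
\E F(\hat\theta)-F^\star\le\varepsilon,\qquad\max_k\En_k\le\En
\end{align}
for every $P$ that satisfies Assumption~\ref{as:emb} below.

\section{Minimax Energy of Over-the-Air VFEEL}

\subsection{Basic Assumptions}

Fix $\alpha\in(0,2]$ and put $\beta=\min\{\alpha,1\}$. A vector-valued map $g$ on $\R^q$ \emph{has order $\alpha$} if, for all $s,u$,
\begin{align}
&\|g(s)\|\le1,\qquad\|g(s+u)-g(s)\|\le\|u\|^\beta,\label{eq:ord1}\\
&\|g(s+u)+g(s-u)-2g(s)\|\le2\|u\|^\alpha.\label{eq:ord2}
\end{align}
For $\alpha\le1$, \eqref{eq:ord2} follows from \eqref{eq:ord1}.

\begin{assumption}[Head Smoothness]\label{as:head}
For each $y$, $f(\cdot;y)$ is convex and its gradient has order $\alpha$.
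\end{assumption}

\begin{assumption}[Bounded Embeddings]\label{as:emb}
Almost surely, $\|[A_0\ \cdots\ A_K]\|\le1$, and $\|\psi_k\|\le a$ for all $k\ge1$ and $\theta_k\in\Theta_k$.
\end{assumption}

The case $\alpha=1$ is the bounded-Hessian case. The bounds in \cite{Cao} use Frobenius norms, which agree with operator norms when $q=1$. The amplitude $a$ records how fusion is scaled. It is $1$ for a plain sum, $K^{-1/2}$ for a power-normalized sum, and $1/K$ for an average.

\subsection{Energy Law}

Let $\En^\star(\varepsilon)$ be the infimum of all $\En$ such that every task satisfying Assumption~\ref{as:head} has an $\varepsilon$-accurate protocol with budget $\En$. For $\tau\in(0,1]$ define
\begin{align}
\Lambda(\tau)=\begin{cases}\tau^{-2(1-\alpha)},&0<\alpha<1,\\ \ln^2(e/\tau),&\alpha=1,\\ 1,&1<\alpha\le2.\end{cases}
\end{align}

\begin{theorem}[Minimax Transmit Energy]\label{thm:main}
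There is an absolute constant $\varepsilon_0>0$ such that, for all $\alpha\in(0,2]$, $K,q\ge1$, $a\in[1/K,1]$, and $0<\varepsilon\le\varepsilon_0$,
\begin{align}\label{eq:main}
\En^\star(\varepsilon)\asymp\frac{\sigma^2qa^2}{\varepsilon^2}\,\Lambda(\tau),\qquad\tau=\max\big\{a,\varepsilon^{\frac1{1+\beta}}\big\}.
\end{align}
The upper bound is attained with $O(\varepsilon^{-2})$ samples and $O(q\varepsilon^{-2})$ expected channel uses. For $\alpha\ne1$, the lower bound holds even if only the average $K^{-1}\sum_k\En_k$ is constrained.
\end{theorem}

\begin{IEEEproof}
The upper bound is Proposition~\ref{pr:up}(a). The lower bound is Proposition~\ref{pr:crit} when $\alpha=1$ and $\tau\le\tau_0$. In all other cases $\Lambda(\tau)\asymp\tau^{2\beta-2}$, and Proposition~\ref{pr:single} applies.
\end{IEEEproof}

\begin{remark}[Number of Devices]
For $a=K^{-1/2}$, the total budget is
\begin{align*}
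K\En^\star\asymp\frac{\sigma^2q}{\varepsilon^2}\times\begin{cases}\min\{K,\varepsilon^{-2/(1+\alpha)}\}^{1-\alpha},&\alpha<1,\\ \ln^2(e\min\{K,1/\varepsilon\}),&\alpha=1,\\ 1,&\alpha>1.\end{cases}
\end{align*}
Under this scaling, the observation in \cite{Cao} that more devices can hurt holds for every protocol when $\alpha\le1$, and the effect is avoidable when $\alpha>1$. For $a=1/K$, $\alpha<1$, and $\varepsilon\le K^{-(1+\alpha)}$, the total budget is of order $\sigma^2qK^{1-2\alpha}/\varepsilon^2$. In that regime additional devices help exactly when $\alpha>1/2$.
\end{remark}

\section{Multilevel Power Control}

Let $S=\sum_k\psi_k$, and let $g$ map the fused embedding to the gradient computed by the server. Conventional AirComp evaluates $g$ at a noisy copy of $S$. If $q=1$, $S=0$, and $g(s)=\min\{\max\{s,0\},1\}$, then noise of small standard deviation $t$ gives a bias of about $t/\sqrt{2\pi}$, whatever the batch size. This section removes the bias at the least possible order of energy.

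\subsection{Aggregation at a Prescribed Resolution}

Level $l\in\mathbb Z$ has resolution $t_l=a2^{-l}$. For $l\le0$, each device sends $\sigma\sqrt q\,\psi_k/t_l$. This takes $q$ channel uses and energy at most $\sigma^2qa^2/t_l^2$, and rescaling the output gives
\begin{align}\label{eq:analog}
\hat S_l\sim\mathcal N\big(S,(t_l^2/q)I\big).
\end{align}
Below the amplitude of a single embedding, coding is much cheaper than amplification.

\begin{lemma}[Modulo Refinement]\label{le:mod}
Let $l\ge1$ and $\|\psi_k\|\le a$ for all $k$. With $q(l+1)$ channel uses and energy $O(\sigma^2q(l+1)^2)$ per device, the server can form $\hat S_l$ with $\E\|\hat S_l-S\|^2\lesssim t_l^2$.
\end{lemma}

\begin{IEEEproof}
The proof is in Appendix~\ref{ap:mod}.
\end{IEEEproof}

\subsection{Gradient Estimation}

Fix $\tau\in[a,1]$ and write $\Lambda=\Lambda(\tau)$, so that $\tau\le\Lambda^{-1/2}\le1$. Let $l_0\le0$ be the largest level with $t_{l_0}\ge\Lambda^{-1/2}$. If $\tau=a$, put $l_1=\infty$. Otherwise let $l_1$ be the largest level with $t_{l_1}\ge\tau$.

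For $l\le0$, the server draws $\zeta_l\sim\mathcal N(0,(3t_l^2/q)I)$ and sets
\begin{align*}
\Delta_l=g(\hat S_l)-\tfrac12\big[g(\hat S_l+\zeta_l)+g(\hat S_l-\zeta_l)\big].
\end{align*}
For $l\ge1$ it sets $\Delta_l=g(\hat S_l)-g(\hat S_{l-1})$. Each $\Delta_l$ uses fresh transmissions. Level $l$ is carried out only if an independent public coin $B_l\sim\mathrm{Bernoulli}(p_l)$ equals one, where
\begin{align}
p_l=\sqrt\Lambda\,t_l^{1+\alpha}\ \ (l\le0),\qquad p_l=\sqrt\Lambda\,a\,t_l^\beta\ \ (l\ge1).
\end{align}
The gradient estimate is
\begin{align}\label{eq:est}
\hat g=g(\hat S_{l_0})+\sum_{l_0<l\le l_1}\frac{B_l}{p_l}\Delta_l.
\end{align}

\begin{lemma}[Bias, Variance, and Energy]\label{le:est}
Let $g$ have order $\alpha$ and $\|\psi_k\|\le a$ for all $k$. Then \eqref{eq:est} takes $O(q)$ expected channel uses and expected energy $O(\sigma^2qa^2\Lambda)$ per device, and $\E\|\hat g\|^2\lesssim1$. Moreover, $\E\hat g=g(S)$ if $\tau=a$, and $\E\hat g=\E g(\hat S_{l_1})$ otherwise.
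\end{lemma}

\begin{IEEEproof}
The proof is in Appendix~\ref{ap:est}.
\end{IEEEproof}

\subsection{Overall Algorithm}

\begin{center}
\hrule\vspace{3pt}
\textbf{Algorithm 1: Multilevel Over-the-Air Training}
\vspace{3pt}\hrule
\begin{itemize}
\item[1] Set $\theta=0$, and choose $\tau$ and a step size $\mu$.
\item[2] In each of $T$ rounds:
\begin{itemize}
\item[a)] The devices embed a fresh sample.
\item[b)] The server forms \eqref{eq:est} for $g(s)=\nabla f(A_0\theta_0+s;y)$ and broadcasts $\hat g$.
\item[c)] Party $k$ projects $\theta_k-\mu A_k^{\mathsf T}\hat g$ onto $\Theta_k$.
\end{itemize}
\item[3] Each party outputs the average of its iterates.
\end{itemize}
\hrule
\end{center}

\begin{proposition}[Convergence]\label{pr:up}
(a) Under Assumptions~\ref{as:head} and \ref{as:emb}, Algorithm 1 attains the upper bounds of Theorem~\ref{thm:main}.

(b) Consider instead an unconstrained, possibly nonconvex objective $F=\E f(\theta_0,\sum_k\psi_k(\theta_k;\xi_k);y)$. Suppose that $\|\psi_k\|\le a$, that the Jacobian of $\sum_k\psi_k$ has norm at most one, and that $g:s\mapsto(\nabla_{\theta_0}f,\nabla_sf)$ has order $\alpha$. Suppose also that $\nabla F$ is $L_F$-Lipschitz and $F(0)-\inf F\le\Delta_F$. Then $T$ stochastic gradient steps that backpropagate \eqref{eq:est}, with $\tau=a$ and $\mu=\sqrt{\Delta_F/(L_FT)}$, satisfy
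\begin{align*}
\frac1T\sum_{n=1}^T\E\|\nabla F(\theta^{(n)})\|^2\lesssim\sqrt{L_F\Delta_F/T}
\end{align*}
and use expected energy $O(T\sigma^2qa^2\Lambda(a))$ per device.
\end{proposition}

\begin{IEEEproof}
The proof is in Appendix~\ref{ap:up}.
\end{IEEEproof}

\begin{remark}
For $\alpha=1$, the same analysis of conventional AirComp needs resolution $\sqrt\varepsilon$ on every sample, at energy of order $\sigma^2qa^2\varepsilon^{-3}$. Algorithm 1 replaces one factor $1/\varepsilon$ by $\ln^2(e/\tau)$. Also, no unbiased estimator with bounded second moment can improve the order of the energy in Lemma~\ref{le:est} for all $g$ of order $\alpha$ when $a\ge1/K$. Used in Algorithm 1, it would contradict Theorem~\ref{thm:main} as $\varepsilon\to0$.
\end{remark}

\section{Converse Analysis}\label{se:conv}

In both hard instances only the server has parameters. Its parameter consists of $d$ blocks in $\R^q$. Each sample has a uniformly random \emph{type} in $\{1,\dots,d\}$, and $A_0$ selects the corresponding block. The distribution hides a vector $z$ of $dq$ independent uniform signs, and every output will satisfy
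\begin{align}\label{eq:risk}
F(\hat\theta)-F^\star\ge2\varepsilon\Big(1-\frac{\langle\hat z,z\rangle}{dq}\Big),
\end{align}
where $\hat z$ is a fixed multiple of $\hat\theta_0$ with $\|\hat z\|^2\le dq$.

Let $O$ be any observation that determines $\hat\theta_0$. Accuracy $\varepsilon$ forces $\E\langle\hat z,z\rangle\ge dq/2$. The Pinsker and Cauchy--Schwarz inequalities then give
\begin{align}\label{eq:need}
I(z;O)\ge\sum_{j=1}^{dq}I(z_j;O)\ge\tfrac12\E\|\E[z|O]\|^2\ge\frac{dq}8.
\end{align}

We reveal all seeds, server data, and past channel outputs to every party. All information quantities are implicitly conditioned on the seeds and types, which are independent of the hidden instance. Each hard family is finite and has bounded excess risk. By truncation and passage to the limit, we may therefore fix finite numbers of samples and channel uses.

\subsection{One Resolution}

\begin{proposition}\label{pr:single}
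In the setting of Theorem~\ref{thm:main}, there is a task on which every $\varepsilon$-accurate protocol has, for some admissible $P$,
\begin{align*}
\frac1K\sum_k\En_k\gtrsim\sigma^2qa^2\tau^{2\beta-2}\varepsilon^{-2}.
\end{align*}
\end{proposition}

\begin{IEEEproof}
The proof is in Appendix~\ref{ap:single}.
\end{IEEEproof}

\begin{remark}[Nonsmooth Heads]
For convex $1$-Lipschitz heads, the same proof applies with $\alpha=\beta=0$. A subgradient at $\hat S$ is a $2\|\hat S-S\|$-subgradient at $S$, so one level with $t_l\asymp\varepsilon$ suffices for training. Hence the energy has order $\sigma^2qa^2\varepsilon^{-4}$ when $a\le\varepsilon$. When $a>\varepsilon$, our bounds for this class differ by a factor $\ln^2(ea/\varepsilon)$.
\end{remark}

\subsection{A Multiresolution Instance}\label{se:inst}

Let $\alpha=1$ and $\tau=\max\{a,\sqrt\varepsilon\}\le\tau_0$, where $\tau_0$ is a small absolute constant. Put
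\begin{gather*}
m=\lceil1/(4a)\rceil,\quad L=\lfloor\tfrac14\log_{16}(1/\tau)\rfloor,\quad h_l=16^{-l},\\
\delta=8\sqrt\varepsilon,\quad d=\lfloor\delta^{-2}\rfloor,\quad\eta=24\delta/L.
\end{gather*}
Since $2m\le1/a\le K$, we can choose disjoint teams $\mathcal K_1,\mathcal K_2$ of $m$ devices each. All other embeddings are zero.

An \emph{entry} with correlations $\rho_1,\dots,\rho_L\in[-\frac12,\frac12]$ is generated as follows. Independently for each $l$, draw signs $\omega_l=(u_l,u_l',v_l,v_l')$ with probability
\begin{align*}
(1+\rho_lU_lV_l)/16,\qquad U_l=u_lu_l',\quad V_l=v_lv_l'.
\end{align*}
We call $\omega=(\omega_l)$ the \emph{digits}. Set
\begin{align*}
s_1=\sum_{l=1}^Lh_l(u_l+u_l'),\qquad s_2=\sum_{l=1}^Lh_l(v_l+v_l'),
\end{align*}
so that $|s_1|,|s_2|\le2/15$. Given $\omega$, the team members receive independent signs $x_k$, with mean $s_1$ in $\mathcal K_1$ and mean $s_2$ in $\mathcal K_2$. No party sees $\omega$.

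Each sample has $q$ independent entries, one per coordinate, and that coordinate of $\psi_k$ is $x_k/(4m\sqrt q)$. Thus $\|\psi_k\|\le a$. Index the pairs (type, coordinate) by $j\in\{1,\dots,dq\}$. Entries with index $j$ use
\begin{align}\label{eq:rho}
\rho_l=z_j\eta/h_l.
\end{align}
These correlations are admissible for small $\tau_0$, because $h_L\ge\tau^{1/4}$ and $\eta\le192\tau$.

\begin{lemma}[A Head That Reads Every Digit]\label{le:head}
For small enough $\tau_0$, there is a task satisfying Assumption~\ref{as:head} with $\alpha=1$ for which this family satisfies \eqref{eq:risk}.
\end{lemma}

\begin{IEEEproof}
The proof is in Appendix~\ref{ap:head}.
\end{IEEEproof}

\subsection{Information Inequalities}

The data of either team alone have a law that does not depend on $z$. The next lemma shows that a transcript can reveal $z$ only by revealing the parities $U_l,V_l$. For equal correlations, a sharp inequality of this kind is proved in \cite{Liu,Hadar}.

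\begin{lemma}[Weighted Correlation Bound]\label{le:corr}
Let $(U_c,V_c)$ be finitely many independent pairs of uniform signs with correlations $|\rho_c|\le\frac12$. Suppose that $\Pi$ has a positive conditional density $r(\pi,U)\,r'(\pi,V)$. Let $P_\Pi$ be its law, and let $Q_\Pi$ be its law when all correlations are zero. Then
\begin{align*}
\KL(P_\Pi\|Q_\Pi)\lesssim\sum_c\rho_c^2\,I(U_c,V_c;\Pi\mid U_{-c},V_{-c}).
\end{align*}
\end{lemma}

\begin{IEEEproof}
The proof is in Appendix~\ref{ap:corr}.
\end{IEEEproof}

The key step is that a nat about level $l$ costs order $h_l^{-2}$ nats about the device data, and that these costs add over the levels. Bounding each level separately would lose a factor $L$.

\begin{lemma}[Additivity over Resolutions]\label{le:add}
Let $(\omega,x)$ be one entry. Suppose that, given $(\omega,x)$, $\Pi$ has a positive density $\prod_kr_k(\pi,x_k)$. Then, with a constant independent of $m$ and $L$,
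\begin{align*}
\sum_{l=1}^Lh_l^{-2}\,I(U_l,V_l;\Pi\mid\omega_{-l})\lesssim I(x;\Pi\mid\omega).
\end{align*}
\end{lemma}

\begin{IEEEproof}
The proof is in Appendix~\ref{ap:add}.
\end{IEEEproof}

Splitting the channel noise among the team members produces a transcript of this product form, which leads to the critical converse.

\begin{proposition}\label{pr:crit}
In the setting of Theorem~\ref{thm:main}, let $\alpha=1$ and $\tau\le\tau_0$. On the task of Lemma~\ref{le:head}, every $\varepsilon$-accurate protocol with budget $\En$ has $\En\gtrsim\sigma^2qa^2\varepsilon^{-2}\ln^2(e/\tau)$.
\end{proposition}

\begin{IEEEproof}
The proof is in Appendix~\ref{ap:crit}.
\end{IEEEproof}

\section{Conclusion}

For convex heads and affine embeddings, we determined the minimax per-device transmit energy of over-the-air VFEEL up to constants. Nonlinearity costs a polynomial factor below bounded curvature, a squared logarithm at bounded curvature, and only a constant above it. Randomized uncoded AirComp is order-optimal when $a<\varepsilon^{1/(1+\beta)}$, and adding modulo refinement makes it order-optimal otherwise. Three questions remain open here: the optimal energy for nonconvex training, the case $\alpha=1$ under a pooled energy budget, and the exact order for nonsmooth heads when $a>\varepsilon$.

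\appendices

\section{Proof of Lemma~\ref{le:mod}}\label{ap:mod}

Treat each coordinate separately. Let $u_k$ be a coordinate of $\sqrt q\,\psi_k/a$, and let $U=\sum_ku_k$. Write $[x]$ for the representative of $x$ modulo $8$ in $[-4,4)$, and put $\kappa_j^2=8(l-j+1)$.

Device $k$ sends $\sigma\kappa_0u_k$, followed by $\sigma\kappa_j[2^ju_k]$ for $j=1,\dots,l$. Its energy over all coordinates is at most $16\sigma^2q\sum_j\kappa_j^2\lesssim\sigma^2q(l+1)^2$. After rescaling, the server has $R_0=U+e_0$ and $R_j\equiv2^jU+e_j\pmod8$, where $e_j\sim\mathcal N(0,\kappa_j^{-2})$. It computes
\begin{align*}
\hat U_0=R_0,\qquad\hat U_j=\hat U_{j-1}+2^{-j}[R_j-2^j\hat U_{j-1}].
\end{align*}

If $|e_i|\le1$ for all $i\le j$, then $\hat U_j-U=2^{-j}e_j$. Indeed, by induction the bracket is congruent to $e_j-2e_{j-1}\in[-3,3]$, and hence equals it.

Otherwise, let $j$ be the first index with $|e_j|>1$. This event has probability at most $2e^{-4(l-j+1)}$. The correction at stage $i$ has magnitude at most $4\cdot2^{-i}$. So the final error is at most $10\cdot2^{-j}$ if $j\ge1$, and at most $5|e_0|$ if $j=0$. Using Cauchy--Schwarz for the last case,
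\begin{align*}
\E(\hat U_l-U)^2\lesssim4^{-l}+\sum_{j=1}^l4^{-j}e^{-4(l-j)}+e^{-2l}\lesssim4^{-l}.
\end{align*}
Multiplying by $a^2/q$ and summing over coordinates proves the lemma.

\section{Proof of Lemma~\ref{le:est}}\label{ap:est}

For $l>l_0$ we have $t_l<\Lambda^{-1/2}\le1$, and also $a\le\Lambda^{-1/2}$. Hence $p_l\le t_l^\beta\le1$. Thus finitely many levels are active almost surely, and the expected number of channel uses is $O(q)$. The definition of $\Lambda$ gives
\begin{align}\label{eq:sums}
\sum_{l:\,\tau\le t_l\le1}t_l^{\alpha-1}\lesssim\sqrt\Lambda,\qquad\tau^{\beta-1}\le\sqrt\Lambda.
\end{align}

For $l\le0$, both $\hat S_l\pm\zeta_l$ have the law of $\hat S_{l-1}$. So $\E\Delta_l=\E g(\hat S_l)-\E g(\hat S_{l-1})$ at every level. By \eqref{eq:ord2}, $\E\|\Delta_l\|^2\le\E\|\zeta_l\|^{2\alpha}\lesssim t_l^{2\alpha}$ for $l\le0$. By \eqref{eq:ord1} and Lemma~\ref{le:mod}, $\E\|\Delta_l\|^2\lesssim t_l^{2\beta}$ for $l\ge1$. The series \eqref{eq:est} therefore converges absolutely in mean, and its expectation telescopes. Since $\E g(\hat S_l)\to g(S)$, the formulas for $\E\hat g$ follow.

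Levels $l\ge1$ occur only when $\tau=a$. By independence and \eqref{eq:sums}, summing over the levels in use,
\begin{align*}
\E\|\hat g\|^2\lesssim1+\sum_{l\le0}\frac{t_l^{\alpha-1}}{\sqrt\Lambda}+\sum_{l\ge1}\frac{a^{\beta-1}2^{-\beta l}}{\sqrt\Lambda}\lesssim1.
\end{align*}
Likewise, the expected energy divided by $\sigma^2qa^2$ is at most a constant times
\begin{align*}
\Lambda+\sqrt\Lambda\sum_{l\le0}t_l^{\alpha-1}+\sqrt\Lambda\sum_{l\ge1}a^{\beta-1}2^{-\beta l}(l+1)^2\lesssim\Lambda.
\end{align*}

\section{Proof of Proposition~\ref{pr:up}}\label{ap:up}

(a) Choose $\tau$ as in \eqref{eq:main}. If $\tau=a$, let $\tilde f=f$. Otherwise let $\tilde f$ be $f$ convolved with the noise in \eqref{eq:analog} at level $l_1$. Then $\tilde f$ is convex. Since
\begin{align*}
0\le f(s+u)-f(s)-\langle\nabla f(s),u\rangle\le\|u\|^{1+\beta}
\end{align*}
and $t_{l_1}<2\varepsilon^{1/(1+\beta)}$, we have $f\le\tilde f\le f+4\varepsilon$.

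By Lemma~\ref{le:est} and Assumption~\ref{as:emb}, $(A_k^{\mathsf T}\hat g)_k$ is an unbiased gradient of the corresponding objective $\tilde F$, with second moment $O(1)$. For $\theta\in\Theta$ with $\|\theta\|\le1$, the standard telescoping of $\E\|\theta^{(n)}-\theta\|^2$ gives
\begin{align*}
\E\tilde F(\hat\theta)-\tilde F(\theta)\le\frac1{2\mu T}+O(\mu).
\end{align*}
Taking $T=\lceil\varepsilon^{-2}\rceil$ and $\mu=T^{-1/2}$ gives excess risk $O(\varepsilon)$ with the stated resources. Dividing $\varepsilon$ by a constant changes these resources only by a constant factor.

(b) The backpropagated estimate is unbiased and has second moment $O(1)$. By smoothness,
\begin{align*}
\E F(\theta^{(n+1)})\le\E F(\theta^{(n)})-\mu\E\|\nabla F(\theta^{(n)})\|^2+O(L_F\mu^2).
\end{align*}
Summing over $n$ proves the claim.

\section{Proof of Proposition~\ref{pr:single}}\label{ap:single}

Put $t=\max\{a/12,(72\varepsilon)^{1/(1+\beta)}\}\asymp\tau$. For small $\varepsilon_0$ we have $t\le1/12$. In this appendix let
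\begin{align*}
m=\lceil12t/a\rceil,\quad d=\lfloor(t^\beta/(18\varepsilon))^2\rfloor,\quad\delta=d^{-1/2}.
\end{align*}
Then $m\le\min\{K,24t/a\}$ and $18\varepsilon/t^\beta\le\delta\le36\varepsilon/t^\beta\le t/2$.

\emph{The task.} The server's blocks $w_1,\dots,w_d$ range over balls of radius $\delta$. Let $r=t$ if $\alpha<1$ and $r=1$ otherwise, and set
\begin{align*}
f(s;y)=\varphi(s-y),\qquad\varphi(s)=\tfrac13r^\beta\sqrt{r^2+\|s\|^2}.
\end{align*}
The map $s\mapsto s/\sqrt{1+\|s\|^2}$ and its first two derivatives have norms at most $1$, $1$, and $6$. Hence Assumption~\ref{as:head} holds.

\emph{The distribution.} Form $\lfloor K/m\rfloor$ disjoint groups $\mathcal G$ of $m$ devices. Let $z^{(i)}\in\{\pm1\}^q$ be block $i$ of $z$. Draw independent uniform shares $u_{\mathcal G,i}\in\{-12,\dots,12\}^q$ once, as part of the instance. On a sample of type $i$, each device in $\mathcal G$ has embedding $t\,u_{\mathcal G,i}/(m\sqrt q)$, whose norm is at most $a$. Remaining devices have embedding zero. The label is
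\begin{align*}
y_i=\frac t{\sqrt q}\Big(z^{(i)}+\sum_{\mathcal G}u_{\mathcal G,i}\Big).
\end{align*}

With $e_i=z^{(i)}/\sqrt q$, we have $F=d^{-1}\sum_i\varphi(w_i-te_i)$. At $w_i=\delta e_i$, the gradient of $\varphi$ is $-ce_i$ with $c\ge t^\beta/9$. Convexity gives
\begin{align*}
F(w)-F^\star\ge\frac{t^\beta}{9d}\sum_i\big(\delta-\langle w_i,e_i\rangle\big).
\end{align*}
This implies \eqref{eq:risk} with $\hat z=\sqrt q\,\hat w/\delta$.

\emph{The cut.} Fix $\mathcal G$. Let $W$ consist of all labels and the shares of all other groups, and let $Y$ be the channel outputs. About $z$, $W$ reveals only the sums $z^{(i)}+u_{\mathcal G,i}$. Each coordinate of such a sum determines its sign with probability $2/25$, and otherwise leaves it uniform. Thus $I(z;W)=(2/25)dq\ln2\le dq/16$.

Given $W$ and the past outputs, the inputs outside $\mathcal G$ are known. Comparing with the output law under which $\mathcal G$ is silent gives
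\begin{align*}
I(z;Y|W)\le\sum_n\frac{\E(\sum_{k\in\mathcal G}X_{k,n})^2}{2\sigma^2}\le\frac m{2\sigma^2}\sum_{k\in\mathcal G}\En_k,
\end{align*}
where energies are averaged over the instance. By \eqref{eq:need} with $O=(Y,W)$, we get $\sum_{k\in\mathcal G}\En_k\ge\sigma^2dq/(8m)$. Summing over the groups,
\begin{align*}
\frac1K\sum_k\En_k\ge\frac{\sigma^2dq}{16m^2}\gtrsim\frac{\sigma^2qa^2t^{2\beta-2}}{\varepsilon^2}.
\end{align*}

\section{Proof of Lemma~\ref{le:head}}\label{ap:head}

For one entry, write $s=s_1+s_2=\sum_lh_lN_l$, where $N_l=u_l+u_l'+v_l+v_l'\in\{0,\pm2,\pm4\}$. Note that $U_lV_l=(-1)^{N_l/2}$. On the interval of radius $h_L/8$ around each possible $s$, define
\begin{align*}
G=\tfrac13\sum_lh_l(-1)^{N_l/2}.
\end{align*}
If two strings $(N_l)$ first differ at level $l$, their intervals are at distance at least $(2-\frac8{15}-\frac14)h_l\ge h_l$, while the values of $G$ differ by at most $\frac{32}{45}h_l$. Linear interpolation therefore extends $G$ to a $1$-Lipschitz function with $|G|\le1/45$ that is constant on each side of $[-1,1]$.

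Let $\bar x=m^{-1}\sum_kx_k\in[-2,2]$, so that $\E[\bar x|\omega]=s$. For $z\in\{-1,0,1\}$, let $\E_z$ refer to the correlations $\rho_l=z\eta/h_l$. Define $\varphi$ by $\varphi(0)=0$ and
\begin{align*}
\varphi'(x)=\tfrac14\big(\min\{\max\{x,-2\},2\}+G(x)-\E_0G(\bar x)\big).
\end{align*}
This derivative is nondecreasing, $\frac12$-Lipschitz, and bounded by one. Hence the head that maps $S\in\R^q$ to $(16q)^{-1}\sum_c\varphi(4\sqrt q\,S_c)$ satisfies Assumption~\ref{as:head} with $\alpha=1$.

Write the server's coordinates as $w_j/(4\sqrt q)$, and let $\Theta_0$ be the box $|w_j|\le\delta$. This box lies in the unit ball, and
\begin{align*}
F=\frac1{16dq}\sum_j\Phi_{z_j}(w_j),\qquad\Phi_z(w)=\E_z\varphi(\bar x+w).
\end{align*}

Since $mh_L^2\ge\tau^{-1/2}/4$, Hoeffding's inequality gives, for small $\tau_0$,
\begin{align*}
\Pr(|\bar x-s|>h_L/8\mid\omega)\le2e^{-mh_L^2/256}\le h_L/12.
\end{align*}
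So $R(\omega)=\E[G(\bar x)|\omega]-G(s)$ satisfies $|R|\le h_L/12$. The laws of $\omega$ under $z=\pm1$ and under $0$ are at $\ell_1$ distance at most $\sum_l|\rho_l|\le2\eta/h_L$. Therefore $|\E_zR-\E_0R|\le\eta/6$. Also $\E_z\bar x=0$ and $\E_zG(s)=z\eta L/3$. For $z=\pm1$ it follows that
\begin{align*}
z\Phi_z'(0)\ge\tfrac14(\eta L/3-\eta/6)\ge\eta L/24=\delta.
\end{align*}

Thus $z\Phi_z'\ge\delta/2$ on $[-\delta,\delta]$, and $\Phi_z(w)-\Phi_z(-z\delta)\ge\frac\delta2(\delta+zw)$. Since $\delta^2/32=2\varepsilon$, this is \eqref{eq:risk} with $\hat z=-\hat w/\delta$.

\section{Proof of Lemma~\ref{le:corr}}\label{ap:corr}

\emph{One pair.} For $\gamma\in\R^2$, let $\nu_{\rho,\gamma}(u,v)\propto(1+\rho uv)e^{\gamma_1u+\gamma_2v}$ on $\{\pm1\}^2$, and let $J(\rho,\gamma)$ be the mutual information of this law. Uniformly in $|\rho|\le\frac12$,
\begin{align}
\KL(\nu_{\rho,\gamma}\|\nu_{\rho,0})&\asymp\min\{1,\|\gamma\|^2\},\label{eq:one1}\\
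J(\rho,0)-J(\rho,\gamma)&\lesssim\rho^2\min\{1,\|\gamma\|^2\}.\label{eq:one2}
\end{align}

For \eqref{eq:one1}, the derivative of $\KL(\nu_{\rho,t\gamma}\|\nu_{\rho,0})$ in $t$ is $t$ times the variance of $\gamma_1u+\gamma_2v$ under $\nu_{\rho,t\gamma}$. When $t,\|\gamma\|\le1$, all four masses are bounded below, so this variance has order $\|\gamma\|^2$. For larger $\gamma$, use that the divergence increases along rays and never exceeds $\ln8$.

For \eqref{eq:one2}, $J$ is smooth, nonnegative, and zero at $\rho=0$. Hence $J=\rho^2H$ with $H$ smooth. Flipping both signs shows that $H$ is even in $\gamma$, so $\nabla_\gamma H(\rho,0)=0$. Taylor's theorem gives \eqref{eq:one2} for $\|\gamma\|\le1$. For larger $\gamma$, use $J(\rho,0)\lesssim\rho^2$.

\emph{Many pairs.} Under $Q$, the vectors $U$ and $V$ are independent given $\Pi$. The chain rule for divergence gives
\begin{align*}
\KL(P_\Pi\|Q_\Pi)&=I(U;V)-\E\,\KL(P_{UV|\Pi}\|Q_{UV|\Pi})\\
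&\le I(U;V)-I(U;V|\Pi).
\end{align*}
Put $R_c=(U_{<c},V_{>c})$. Then $I(U;V)=\sum_cJ(\rho_c,0)$, and
\begin{align*}
I(U;V|\Pi)=\sum_cI(U_c;V|\Pi,U_{<c})\ge\sum_cI(U_c;V_c|\Pi,R_c).
\end{align*}

Given $R_c$, the three objects $(U_c,V_c)$, $U_{>c}$, and $V_{<c}$ are independent. Averaging over the last two preserves the product form of the likelihood. So the law of $(U_c,V_c)$ given $(\Pi,R_c)$ is $\nu_{\rho_c,\gamma}$ for some $\gamma$. By \eqref{eq:one1} and \eqref{eq:one2},
\begin{align*}
J(\rho_c,0)-I(U_c;V_c|\Pi,R_c)\lesssim\rho_c^2I(U_c,V_c;\Pi|R_c).
\end{align*}
Finally, $(U_{-c},V_{-c})$ is independent of $(U_c,V_c)$. Conditioning on all of it can only increase the last mutual information.

\section{Proof of Lemma~\ref{le:add}}\label{ap:add}

Write $r_k(\pi,x_k)\propto1+\lambda_kx_k$, where $\lambda_k=\lambda_k(\pi)\in(-1,1)$. The likelihood of $\omega$ is proportional to $e^{\ell_1(s_1)+\ell_2(s_2)}$, where $\ell_i(s)=\sum_{k\in\mathcal K_i}\ln(1+\lambda_ks)$. Define
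\begin{align*}
\Gamma=\ell_1'(s_1)^2+\ell_2'(s_2)^2+\sum_k\lambda_k^2.
\end{align*}
We bound the mean of $\Gamma$, and then show that this one random variable pays for all levels.

\emph{Step 1.} For $k\in\mathcal K_i$, put
\begin{align*}
e_k=\E[x_k|\Pi,\omega]-s_i=\frac{\lambda_k(1-s_i^2)}{1+\lambda_ks_i}.
\end{align*}
Then $|\lambda_k|\lesssim|e_k|$ and $\ell_i'(s_i)=(1-s_i^2)^{-1}\sum_{k\in\mathcal K_i}e_k$. The $x_k$ are independent given $\omega$, and also given $(\Pi,\omega)$. Hence $\E[e_ke_{k'}|\omega]=\mathrm{Cov}(x_k,x_{k'}|\omega)=0$ for $k\ne k'$. Pinsker's inequality and independence now give
\begin{align}\label{eq:gamma}
\E\Gamma\lesssim\sum_k\E e_k^2\le2\sum_kI(x_k;\Pi|\omega)\le2I(x;\Pi|\omega).
\end{align}

\emph{Step 2.} Fix $l$ and write $h=h_l$. Let $s_i^\circ$ be $s_i$ with its level-$l$ term removed. Given $(U_l,V_l)$, the signs $u_l,v_l$ are independent and uniform. Thus $s_1=s_1^\circ$ if $U_l=-1$, and $s_1=s_1^\circ\pm2h$ with equal probabilities if $U_l=1$. The same holds for $s_2$ and $V_l$. So the law of $(U_l,V_l)$ given $(\Pi,\omega_{-l})$ is $\nu_{\rho_l,\gamma}$, with
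\begin{align*}
2\gamma_i=\ln\frac{e^{\ell_i(s_i^\circ+2h)}+e^{\ell_i(s_i^\circ-2h)}}{2e^{\ell_i(s_i^\circ)}}.
\end{align*}

On $[-\frac2{15},\frac2{15}]$ we have $|\ell_i''|\le2\Gamma$. Taylor's theorem gives
\begin{align*}
2|\gamma_i|\le\ln\cosh\big(2h\ell_i'(s_i^\circ)\big)+4h^2\Gamma\le2h^2\ell_i'(s_i^\circ)^2+4h^2\Gamma.
\end{align*}
If $h^2\Gamma\le1$, then $|\ell_i'(s_i^\circ)|\le\sqrt\Gamma+4h\Gamma\le5\sqrt\Gamma$, so $|\gamma_i|\lesssim h^2\Gamma$. Hence \eqref{eq:one1} yields
\begin{align*}
I(U_l,V_l;\Pi|\omega_{-l})\lesssim\E\min\{1,h_l^4\Gamma^2\}.
\end{align*}

\emph{Step 3.} For every $\Gamma\ge0$, splitting the sum at $h_l^2\Gamma=1$ gives two geometric series, so
\begin{align*}
\sum_l\min\{h_l^{-2},h_l^2\Gamma^2\}\lesssim\Gamma.
\end{align*}
Taking expectations and applying \eqref{eq:gamma} proves the lemma.

\section{Proof of Proposition~\ref{pr:crit}}\label{ap:crit}

\emph{Noise splitting.} Write $Z_n$ as a sum of $2m$ independent variables $Z_{k,n}\sim\mathcal N(0,\sigma^2/(2m))$, one per team member. Let $\Pi=(X_{k,n}+Z_{k,n})_{k,n}$. The other devices have no data, so $\Pi$ recursively determines their inputs and the true channel outputs. It therefore determines $\hat\theta_0$.

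Enumerate all entries of all samples by $i$, and let $\omega^i$ and $x^i$ be the digits and signs of entry $i$. Write $\omega$ and $x$ for the complete collections. Given $x$, the density of $\Pi$ is a product of positive factors, and the $k$th factor involves only $\pi$ and the signs of device $k$. Fix $z$. Comparing with pure noise gives
\begin{align}\label{eq:cap}
I(x;\Pi|\omega)\le\sum_{k\in\mathcal K_1\cup\mathcal K_2}\frac{m\En_k}{\sigma^2}\le\frac{2m^2\En}{\sigma^2}.
\end{align}

\emph{One hidden sign.} Let $\mathcal I_j$ be the set of entries with index $j$, and let $\Omega_j$ be the digits of all other entries. Let $U,V$ collect the parities of the entries in $\mathcal I_j$. Given $(\Omega_j,U,V)$, the data of the two teams are independent. Their laws depend only on $(\Omega_j,U)$ and $(\Omega_j,V)$, respectively. So Lemma~\ref{le:corr} applies conditionally on $\Omega_j$, with a reference law $Q_{\Pi|\Omega_j}$ that does not depend on $z$.

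Put $W_i=(\omega^{-i},x^{<i})$. The pair $(U_l^i,V_l^i)$ is independent of $(\omega^i_{-l},W_i)$, so we may enlarge the conditioning in Lemma~\ref{le:corr} to these variables. With \eqref{eq:rho}, this gives
\begin{align*}
D_j(z)&\triangleq\E\,\KL(P_{\Pi|\Omega_j,z_j}\|Q_{\Pi|\Omega_j})\\
&\lesssim\eta^2\sum_{i\in\mathcal I_j}\sum_{l=1}^Lh_l^{-2}I(U_l^i,V_l^i;\Pi\mid\omega^i_{-l},W_i).
\end{align*}

Entry $i$ is independent of $W_i$. Given $W_i$, the later signs $x^{>i}$ are independent across devices, so averaging over them preserves the product form of the density. Lemma~\ref{le:add} therefore applies conditionally on $W_i$, and
\begin{align*}
D_j(z)\lesssim\eta^2\sum_{i\in\mathcal I_j}I(x^i;\Pi\mid\omega,x^{<i}).
\end{align*}

\emph{All hidden signs.} Summing over $j$ and using the chain rule and \eqref{eq:cap}, we obtain $\sum_jD_j(z)\lesssim\eta^2m^2\En/\sigma^2$. This bound does not depend on the number of samples.

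Now let $z$ be uniform. Since $z_j$ is independent of $\Omega_j$,
\begin{align*}
I(z_j;\Pi)\le I(z_j;\Pi|\Omega_j)\le\E D_j(z).
\end{align*}
Lemma~\ref{le:head} and \eqref{eq:need} give $dq/8\lesssim\eta^2m^2\En/\sigma^2$. Finally, $d\asymp1/\varepsilon$, $\eta^2\asymp\varepsilon/L^2$, $m\asymp1/a$, and $L\asymp\ln(e/\tau)$. Hence
\begin{align*}
\En\gtrsim\frac{\sigma^2qa^2}{\varepsilon^2}\ln^2(e/\tau).
\end{align*}

\end{document}
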